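# A short proof of ℓ₀/ℓ₁ equivalence under a coherence bound in switched system identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bako (Automatica, 2011) showed that a parameter vector whose fitting error has fewer than $\frac12(1+1/m)$ nonzero entries is the unique minimizer of both the $\ell_0$ cost and a weighted $\ell_1$ cost. Here the regressor matrix has full row rank, its residual projector has no zero column, and $m$ is the mutual coherence of that projector. We give a self-contained proof that treats the two costs together and uses a linear relation at only one sample. Its two estimates are classical. The simplification lies in removing the intermediate criteria through which earlier proofs pass. Under the same assumptions on the regressors, the argument also shows that the cumulative coherence condition $\mu_1(2k-1)<1$ suffices when there are at most $k$ nonzero errors.

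*Key words:* switched linear systems; system identification; sparse optimization; mutual coherence.

## 1 Introduction

This paper is about exact parameter recovery for the noise-free switched linear model

$$y(t)=\theta_{\lambda_t}^\top x(t),\qquad t=1,\dots,N. \tag{1}$$

The regressors $x(t)\in\mathbb R^n$ and outputs $y(t)\in\mathbb R$ are observed. The modes $\lambda_t\in\{1,\dots,s\}$ and the parameter vectors $\theta_1,\dots,\theta_s$ are not.

### 1.1 The recovery problem

Let $X=[x(1)\ \cdots\ x(N)]$ and $\mathbf y=[y(1)\ \cdots\ y(N)]^\top$, and define the error vector $\phi(\theta)=\mathbf y-X^\top\theta$. If one mode generates most of the samples, its error vector is sparse. Bako [1] therefore proposed to solve

$$\min_\theta\ \|\phi(\theta)\|_0, \tag{2}$$

where $\|\cdot\|_0$ counts nonzero entries, through the convex relaxation

$$\min_\theta\ \|W\phi(\theta)\|_1. \tag{3}$$

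The diagonal weight $W$ is defined in Section 2. The main theorem of [1], Theorem 11, gives a coherence condition under which (2) and (3) have the same unique solution. It contains Theorem 10 of that paper and yields the identification result, Theorem 14.

### 1.2 Prior work

The proof in [1] has two branches. For (3), it passes to a basis pursuit problem and quotes [4, Theorem 7]. For (2), it combines a uniqueness theorem based on a genericity index, an identity between that index and the spark, and the coherence bound on the spark.

The underlying theorem on sparse representations is due to Donoho and Elad [5] and to Gribonval and Nielsen [8]. The shortest proofs known to us follow [8]; see also [7, Chapters 4 and 5]. They have four steps:

1. Each entry of a kernel vector is bounded by $m/(1+m)$ times the vector's $\ell_1$ norm.
2. These bounds are summed over the support to obtain the null space property.
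3. The null space property is shown to imply $\ell_1$ uniqueness.
4. A further argument gives $\ell_0$ uniqueness.

Bako and Ohlsson [3] and Bako [2] carry out the first three steps directly for regression, by expressing each regressor in terms of the others.

Closest to the present paper is a variant that uses the least ratio $\|h\|_1/\|h\|_\infty$ over nonzero kernel vectors. Sparsity below half of this ratio guarantees recovery, and the ratio is at least $1+1/m$. See Gribonval and Nielsen [9], Tang and Nehorai [12] and Eydelzon [6], and the related conditions of Juditsky and Nemirovski [11].

### 1.3 Contributions of this paper

We prove Theorem 11 of [1] with its original hypotheses and constant, without invoking any recovery theorem. A competitor in either problem satisfies one and the same inequality, (7) below. That inequality is then refuted at the single sample where the two weighted fits differ most. There is no reduction to basis pursuit, no spark or genericity index, and no null space criterion. The row estimate is used once, and one contradiction settles both problems.

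The ingredients are not ours. Examining a largest entry is the usual proof that a strictly diagonally dominant matrix is invertible [10]. Inequality (7) is the ratio criterion of [6,9,12] in contrapositive form, and the row estimate is that of [5,8]. The saving over [1] is substantial. Over the shortest proofs above it is modest: we offer a more direct arrangement of their estimates, not a new principle.

This arrangement also gives a stronger statement. It shows that the diagonal dominance condition normally used for $\ell_0$ uniqueness is already sufficient for $\ell_1$ recovery (Theorem 6).

### 1.4 Outline of this paper

Section 2 fixes the notation. Section 3 proves the main theorem, its consequence for switched systems, and the strengthening. Section 4 treats two examples, and Section 5 concludes.

## 2 Mathematical preliminaries

Let

$$P=I_N-X^\top(XX^\top)^{-1}X=[p(1)\ \cdots\ p(N)].$$

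As in [1], we assume throughout that $\operatorname{rank}(X)=n\ge1$ and that no column $p(t)$ is zero.

**Definition 1** *The weights, the correlations and the mutual coherence are*

$$w_t=\|p(t)\|_2,\qquad g_{\tau t}=\frac{p(\tau)^\top p(t)}{w_\tau w_t},\qquad m=m(X)=\max_{\tau\ne t}|g_{\tau t}|.$$

*We set $W=\operatorname{diag}(w_1,\dots,w_N)$.*

Since $P^\top P=P$, we have $g_{\tau t}=P_{\tau t}/\sqrt{P_{\tau\tau}P_{tt}}$, so $m(X)$ is the number defined in [1, Eq. (20)]. Problem (3) is problem (18) of [1], whose additional constraint $P\mathbf y=P\phi(\theta)$ holds for every $\theta$.

The identity $PX^\top=0$ reads $\sum_t p(t)x(t)^\top=0$. Multiplying it on the left by $p(\tau)^\top/w_\tau$ and transposing gives, for every $\tau$,

$$w_\tau x(\tau)=-\sum_{t\ne\tau}g_{\tau t}\,w_t\,x(t). \tag{4}$$

In particular $m>0$, since $X\neq0$. The next definition, taken from [13], is needed only from Section 3.3 on.

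**Definition 2** *For an integer $r\ge0$, the cumulative coherence is*

$$\mu_1(r)=\max_\tau\ \max_{|T|\le r,\ \tau\notin T}\ \sum_{t\in T}|g_{\tau t}|. \tag{5}$$

## 3 The proposed proof

### 3.1 Equivalence of the ℓ₀ and ℓ₁ problems

**Theorem 3** ([1, Theorem 11]) *Let $X$ have full row rank, let $P$ have no zero column, and let $\mathbf y\in\mathbb R^N$ be arbitrary. If*

$$\|\phi(\theta)\|_0<\frac12\Big(1+\frac1m\Big), \tag{6}$$

*then $\theta$ is the unique solution of (2) and the unique solution of (3).*

**PROOF.** Put $k=\|\phi(\theta)\|_0$, so that (6) reads $(2k-1)m<1$. Suppose that some $\theta'\ne\theta$ costs no more than $\theta$ in one of the two problems. Let $z=W\phi(\theta)$, $z'=W\phi(\theta')$ and $h=z-z'$, so that $h_t=w_tx(t)^\top(\theta'-\theta)$. Choose $\tau$ for which $d=|h_\tau|$ is largest. The rank assumption gives $d>0$. In either problem,

$$\|h\|_1\le 2kd. \tag{7}$$

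For (2), this holds because $h$ has at most $2k$ nonzero entries. For (3), sum the relations

$$|h_t|=|z'_t|-|z_t|\quad\text{if }z_t=0,\qquad\qquad |h_t|\le d\le|z'_t|-|z_t|+2d\quad\text{if }z_t\ne0,$$

and use $\|z'\|_1\le\|z\|_1$.

Now take the inner product of (4) with $\theta'-\theta$. With (7), this gives the contradiction

$$d\le\sum_{t\ne\tau}|g_{\tau t}|\,|h_t|\le m\,(\|h\|_1-d)\le(2k-1)\,m\,d<d. \qquad\square \tag{8}$$

**Remark 4** The derivation of (4) uses only that $PX^\top=0$ and that the columns of $P$ are nonzero. The proof therefore holds for any matrix with these two properties, provided $W$ and $m$ are computed from its columns. This covers the extension of the theorem in [1, Remark 13].

### 3.2 Identification of all parameter vectors

Let $N_j$ be the number of samples with $\lambda_t=j$, and let $X_j$ collect the regressors with $\lambda_t\ge j$. The procedure of [1] solves (3) on the current samples, with weights computed from those samples. It then discards the samples that are fitted exactly, and repeats. At stage $s$, any positive weights may be used.

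**Theorem 5** ([1, Theorem 14]) *Let the data obey (1), with no sample fitting two different submodels, and let $\operatorname{rank}(X_s)=n$. For each $j<s$, assume that the projector associated with $X_j$ has no zero column and that*

$$N_{j+1}+\dots+N_s<\frac12\Big(1+\frac1{m(X_j)}\Big). \tag{9}$$

*Then the procedure returns $\theta_1,\dots,\theta_s$ in this order, each as a unique minimizer.*

**PROOF.** Every $X_j$ contains the columns of $X_s$ and hence has rank $n$. Suppose that stage $j<s$ starts with the samples for which $\lambda_t\ge j$, as is the case for $j=1$. Among them, $\theta_j$ fits exactly those of mode $j$, so its error vector has $N_{j+1}+\dots+N_s$ nonzero entries. By (9) and Theorem 3, the stage returns $\theta_j$. It leaves the samples with $\lambda_t\ge j+1$, which continues the induction. At stage $s$, the vector $\theta_s$ has zero cost, and no other vector does because $\operatorname{rank}(X_s)=n$. $\square$

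Conditions (9) are the left-hand inequalities of [1, Eq. (23)]. The right-hand ones are not needed. The assumptions on ranks and projectors spell out the standing conventions of [1] at each stage. The rank condition on $X_s$ cannot be omitted, since otherwise the data do not determine $\theta_s$.

### 3.3 Weakening the coherence condition

In (8), every $|g_{\tau t}|$ was replaced by $m$. Keeping the actual entries of row $\tau$ gives more.

**Theorem 6** *Let $X$ have full row rank and let $P$ have no zero column. Let $k\ge1$ be an integer such that*

$$\mu_1(2k-1)<1. \tag{10}$$

*Then any $\theta$ with $\|\phi(\theta)\|_0\le k$ is the unique solution of (2) and of (3).*

**PROOF.** Suppose there is a competitor $\theta'$, and define $h$, $\tau$ and $d$ as before. The derivation of (7) and of the first inequality in (8) did not use (6), so both still hold.

Put $r=2k-1$. Let $T$ consist of $\min(r,N-1)$ indices $t\ne\tau$ with the largest values of $|g_{\tau t}|$. Let $c$ be the largest value of $|g_{\tau t}|$ outside $T\cup\{\tau\}$, with $c=0$ if no index remains. In both cases $c|T|=cr$. For $t\neq\tau$, the difference $|g_{\tau t}|-c$ is nonnegative on $T$ and nonpositive off $T$. Hence

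$$
\begin{aligned}
d&\le\sum_{t\ne\tau}(|g_{\tau t}|-c)\,|h_t|+c\,(\|h\|_1-d)\\
&\le d\sum_{t\in T}(|g_{\tau t}|-c)+crd
=d\sum_{t\in T}|g_{\tau t}|\le\mu_1(r)\,d<d,
\end{aligned}
$$

which is impossible. $\square$

**Remark 7** The standard cumulative coherence condition for $\ell_1$ recovery is Tropp's, $\mu_1(k)+\mu_1(k-1)<1$ [13]. It is also what summation over the support yields in [7, Chapter 5]. Definition 2 gives

$$\mu_1(2k-1)\le\mu_1(k)+\mu_1(k-1)\le(2k-1)m,$$

so (10) is implied by Tropp's condition and by $(2k-1)m<1$. The $\ell_0$ half of Theorem 6 is the known diagonal dominance argument [5]. We are not aware of an earlier statement of the $\ell_1$ half.

## 4 Applications

### 4.1 Sharpness of the threshold

Take $n=1$, $N=2k$ and $x(t)=1$ for all $t$. The weights are equal and $m=1/(N-1)$, so the right-hand side of (6) is $k$. Let $\mathbf y$ consist of $k$ zeros and $k$ ones. Then $\theta=0$ and $\theta'=1$ each have $k$ nonzero errors, and each solves both (2) and (3). The strict inequality in (6) therefore cannot be relaxed. The same is true of (10), since $\mu_1(2k-1)=1$ here.

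### 4.2 Data with two large regressors

Take $n=1$, $N=102$ and $X=[10\ \ 10\ \ 1\ \cdots\ 1]$. Then $P=I_N-X^\top X/300$. For $\tau\le2$ and distinct $t,t'\ge3$,

$$|g_{12}|=\frac12,\qquad |g_{\tau t}|=\frac1{\sqrt{598}},\qquad |g_{tt'}|=\frac1{299}.$$

Since $m=1/2$, condition (6) allows only one nonzero error. So does Tropp's condition, because $\mu_1(2)+\mu_1(1)>1$. On the other hand,

$$\mu_1(13)=\frac12+\frac{12}{\sqrt{598}}<1.$$

For a two-mode system with these regressors, Theorem 6 thus guarantees that (3) returns $\theta_1$ whenever the second mode is active at no more than seven instants.

## 5 Conclusion

For regressors of full row rank whose residual projector has no zero column, the equivalence theorem of [1] follows from one inequality shared by the $\ell_0$ and $\ell_1$ problems and one linear relation among the regressors. The same two facts give the weaker sufficient condition $\mu_1(2k-1)<1$. These results concern exact recovery. For error bounds under dense noise, see [2,3].
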